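# Plausible Marginals and the Half-Nat Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pairwise marginals that come from a joint distribution have a positive semidefinite covariance matrix. We ask how often this necessary condition is sufficient once the single marginals are fixed. Let $n$ variables each have distribution $\pi$ on $k+1$ values, and draw their pairwise tables uniformly from those that satisfy the condition. We prove a sharp threshold at entropy $H(\pi)=k/2$ nats. Above it, the tables are exactly consistent with probability tending to one, and the maximum entropy of a consistent distribution is $n(H(\pi)-k/2)+o(n)$. Below it, they are consistent with probability $e^{-\Omega(n^2)}$. We also show that the marginal polytope asymptotically fills the volume of its semidefinite relaxation if and only if the variables take at most three values.

## 1 Introduction

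Marginals assembled from separate surveys or experts need not fit together. Roughgarden and Kearns [1] showed that the CONSISTENCY problem, which asks whether they do, reduces to MAP INFERENCE on the same graph. When every pair of variables has a table, both problems are NP-hard [2]. One can still check that the tables are nonnegative, have the right row and column sums, and define a positive semidefinite covariance matrix. We call such marginals *plausible*.

Plausible marginals can be inconsistent. Three fair bits that pairwise disagree with probability $3/4$ are plausible, although at most two of the three pairs can ever disagree. Is this the exception or the rule? Single marginals are usually the best-known part of the data, so we fix them and consider two questions about uniformly random plausible tables:

- CONSISTENCY: How likely is it that some joint distribution has these marginals?
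- MAX ENTROPY: If one does, how much entropy can it have?

Suppose each variable has distribution $\pi$ on $k+1$ values, and hence $k$ degrees of freedom. Informally, our answers are as follows.

- If $H(\pi)>k/2$, almost all plausible marginals are consistent.
- If $H(\pi)<k/2$, only an $e^{-\Omega(n^2)}$ fraction are.
- In the first case, the maximum entropy is $H(\pi)-k/2+o(1)$ per variable.

For bits, the threshold is at probability $0.1997\ldots$. Thus plausibility almost always suffices for a long list of questions each answered "yes" by 21% of people, and almost never at 19%. Since $\ln 3>1$ and $\ln 4<3/2$, it almost always suffices for uniform three-valued variables, and almost never for four-valued ones.

The threshold comes from a count. A fixed typical assignment has Mahalanobis length small enough to be useful with probability about $e^{-kn/2}$, and there are about $e^{nH(\pi)}$ typical assignments. Most of the work is in showing that this is the only obstruction. A certificate of inconsistency is a Markov network, which may depend on the marginals arbitrarily. We construct one weighting of the assignments that refutes all certificates simultaneously.

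**Related Work:** The closest result is a recent preprint [4], which shows that the cut polytope asymptotically fills the elliptope, also by constructing weights. This is the case of fair bits in Theorem 3.1, and equivalently the case $k=1$ of Corollary 4.3. We claim no novelty for that case. It is the only one in which the standardized third moments vanish. In every other case they give our weights a bias of constant size, which the proof must identify and overcome. We know of no earlier threshold of this kind for biased bits or larger alphabets.

The semidefinite relaxation is standard in variational inference [3]. Avis, Devroye and Deza [5] compare volumes of relaxations of the cut polytope. Jha and Nechita [6] ask how often random locally consistent binary tables are consistent, on graphs such as cycles and $K_4$. Random bipartite correlations are studied in [7]. Our second-moment calculation is modeled on those for perceptrons [8]. The idea of truncating a graphical expansion in $L^2$ comes from spin glasses [9, 10].

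Our results are asymptotic. They leave open the boundary case $H(\pi)=k/2$, and they give no efficient algorithm for finding a consistent distribution.

## 2 Preliminaries

### 2.1 Problem Definitions

The variables $X_1,\dots,X_n$ have range $[k]=\{0,\dots,k\}$. Fix $k\ge1$ and a strictly positive distribution $\pi$ on $[k]$. The single marginals $\pi_i$ may depend on $n$, provided $\max_i\|\pi_i-\pi\|_1\to0$. An assignment $a\in[k]^n$ is *$\eta$-typical* if its empirical distribution of values is within $\ell_1$ distance $\eta$ of $\pi$. Put $N=kn$ and $d=N+1$.

Encode a value by the vector of indicators of $1,\dots,k$, and let $C_i$ be the covariance of this vector under $\pi_i$. Centering and multiplying by $C_i^{-1/2}$ gives vectors $\xi_i(s)\in\mathbb R^k$ with mean zero and identity covariance. The matrix with rows $\sqrt{\pi_i(s)}\,(1,\xi_i(s))$ is orthogonal, so

$$\xi_i(s)^T\xi_i(s')=\mathbf 1[s=s']/\pi_i(s)-1.\tag{1}$$

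Write $\xi(a)=(\xi_i(a_i))_i\in\mathbb R^N$. Tables with margins $\pi_i,\pi_j$ correspond affinely to $k\times k$ matrices $\Sigma_{ij}$ through

$$\mu_{ij}(s,s')=\pi_i(s)\pi_j(s')\big(1+\xi_i(s)^T\Sigma_{ij}\,\xi_j(s')\big).$$

Assemble these blocks into a symmetric matrix $\Sigma$ with identity diagonal blocks, and let $\mathcal E$ be the set of such matrices that are positive semidefinite. The marginals are *plausible* if $\Sigma\in\mathcal E$ and $\mu\ge0$. They are *consistent* if some distribution on assignments has $\mathbb E\,\xi=0$ and $\mathbb E\,\xi\xi^T=\Sigma$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Constants $c,C$ do not depend on $n$, the notation $\tilde O$ hides powers of $\ln n$, and "w.h.p." means with probability $1-o(1)$.

### 2.2 Random Marginals as Random Vectors

Let $V_1,\dots,V_n$ be independent uniformly random $k\times d$ matrices with orthonormal rows, stacked into an $N\times d$ matrix $V$. Put $\tau=n^{-1/2}\ln n$. The following representation is well known for $k=1$.

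**Lemma 2.1 (Gram Representation)** *The matrix $\Sigma=VV^T$ is uniform on $\mathcal E$. W.h.p. its eigenvalues lie in $[n^{-7},C]$. With probability $1-n^{-\omega(1)}$, its off-diagonal entries are at most $\tau$ in absolute value.*

*Proof:* Let $\mathcal E(D_1,\dots,D_n)$ be the set of positive semidefinite matrices with diagonal blocks $D_i\succ0$. Conjugation by $\mathrm{diag}(D_i^{1/2})$ maps $\mathcal E$ linearly onto this set. Computing the Jacobian block by block gives

$$\operatorname{vol}\mathcal E(D_1,\dots,D_n)=\operatorname{vol}(\mathcal E)\prod_i(\det D_i)^{(N-k)/2}.\tag{2}$$

Let $G$ be a standard Gaussian $N\times d$ matrix with row blocks $G_i$. Since $d=N+1$, the Wishart density of $GG^T$ is proportional to $e^{-\operatorname{tr}(GG^T)/2}$. Given its diagonal blocks $D_i$, the matrix $GG^T$ is therefore uniform on $\mathcal E(D_1,\dots,D_n)$. Taking $V_i=D_i^{-1/2}G_i$ proves the first claim.

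W.h.p. $\|G\|\le3\sqrt d$ and every $D_i$ has its spectrum in $[d/2,2d]$. Also, each row of $G$ is w.h.p. at distance at least $n^{-2}$ from the span of the others, so $\operatorname{tr}(GG^T)^{-1}\le Nn^4$. This gives the eigenvalue bounds. Finally, an off-diagonal entry exceeds $\tau$ in absolute value with probability at most $2e^{-d\tau^2/2}$. ■

In particular, $\mu\ge0$ holds w.h.p. It thus suffices to prove our theorems for $\Sigma=VV^T$.

## 3 CONSISTENCY Holds Above the Threshold

This section shows that, given enough entropy, no Markov network certifies inconsistency.

**Theorem 3.1 (Main Result 1)** *If $H(\pi)>k/2$, then uniformly random plausible marginals are consistent w.h.p.*

Assume $H(\pi)>k/2$ throughout the section. A *score* is a function

$$F(x)=x^TYx-\operatorname{tr}(Y\Sigma)+B^Tx$$

with $Y$ symmetric. On assignments, a score is the total log-potential of a pairwise Markov network, minus the mean that $\mu$ prescribes for it. By linear programming duality [1, Lemma 3.3], $\mu$ is inconsistent exactly when some score is positive at every $\xi(a)$.

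We study scores on the sphere $|z|^2=d$ in $\mathbb R^d$, and write $\langle\cdot\rangle$ for the uniform average over that sphere.

**Lemma 3.2 (Normal Form)** *Suppose $\Sigma\succeq n^{-7}I$, and take a score that does not vanish on all assignments. Up to positive scaling, it agrees on assignments with a score $F$ such that $\|Y\|,|B|\le2n^7$ and, on the sphere,*

$$F(Vz)=z^Tyz+b^Tz,\qquad \operatorname{tr}y=0,\quad V_iyV_i^T=0\ \text{ for all } i,\quad 2\|y\|_F^2+|b|^2=1.$$

*Proof:* Let $y$ be the traceless part of $V^TYV$ and let $b=V^TB$. Every mean-zero function on $[k]$ is linear in $\xi_i$. We may therefore add any block-diagonal matrix to $Y$ and compensate in $B$. Choose it to minimize $\|y\|_F$, which forces $V_iyV_i^T=0$.

Since $V^TYV$ is singular, $\|V^TYV\|\le2\|y\|$. Hence $\|Y\|\le2n^7\|y\|$ and $|B|\le n^7|b|$. In particular $(y,b)\ne0$, and we can rescale. ■

We next define the weights. Let $\rho$ be the density of $k$ coordinates of a uniform point on the sphere, and put $\delta=n^{-9}$. Let $\nu_i$ be the law of $\sqrt{1-\delta^2}\,\xi_i(X_i)+\delta\omega$, where $X_i\sim\pi_i$. Here $\omega$ is independent of $X_i$ and has a fixed smooth, compactly supported density with mean zero and identity covariance. Thus $\nu_i$, $\rho$ and the standard Gaussian have the same moments of degree at most two. Set

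$$f_i=\frac{d\nu_i}{d\rho},\qquad W(z)=\prod_i f_i(V_iz),\qquad W_R(z)=\sum_{|S|\le R}\ \prod_{i\in S}\big(f_i(V_iz)-1\big).$$

If $W(z)>0$, there is a unique assignment $a(z)$ such that each $V_iz$ is within $C\delta$ of $\xi_i(a_i(z))$. The *weight* of $a$ is $w(a)=\langle W\cdot\mathbf 1[a(z)=a]\rangle$.

The next lemma, proved in Appendix A.2, is where the entropy hypothesis is used.

**Lemma 3.3 (Truncation)** *For fixed $R$ and every nonrandom function $\Psi$ with $|\Psi|\le1$,*
$$\mathbb E\,|\langle(W-W_R)\Psi\rangle|\le Cn^{-R/4}.$$

We compute moments of $W_R$ by integration by parts. For $D=d,d+2,\dots$, let $\langle\cdot\rangle_D$ average over the first $d$ coordinates of a uniform point on the sphere of radius $\sqrt d$ in $\mathbb R^D$. For $D>d$ their density is proportional to $(d-|z|^2)^{(D-d-2)/2}$. The divergence theorem gives, for smooth $g$,

$$\langle z_jg\rangle_D=(d/D)\langle\partial_jg\rangle_{D+2}.$$

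A *form* is a function $b^Tz$, which has one slot, or $z^Tyz$, which has two. Write $\Lambda_D(P)=\langle P(\nabla)W_R\rangle_D$. For a product $P$ of boundedly many forms, iterating the last identity gives

$$\langle W_RP\rangle=\sum_{\text{partial pairings of slots}}\big(1+O(1/d)\big)\,\Lambda_D(P').\tag{3}$$

Here $P'$ is obtained by contracting the paired slots, and $D\le d+2\deg P$ depends on the pairing.

The third moments enter as follows. For $1\le c\le k$, let $T_{ic}=\int x_c\,xx^T\,d\nu_i$, and let $A_{ic}$ be the traceless part of $V_i^TT_{ic}V_i$. Define an $N\times N$ matrix $\Delta$ and the *bias* $m$ of a form by

$$\Delta_{ic,jc'}=\tfrac12\operatorname{tr}(A_{ic}A_{jc'})\,\mathbf 1[i\ne j],\qquad m(z^Tyz)=\operatorname{tr}(VyV^T\Delta),\qquad m(b^Tz)=0.$$

**Lemma 3.4 (The Bias Is Spread Out)** *We have $\mathbb E\|\Delta\|_F^2=O(1)$, and w.h.p. $\|\Delta\|\le n^{-1/5}$.*

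*Proof:* Traceless symmetric matrices form an irreducible representation of the orthogonal group, of dimension $\Theta(d^2)$. The second-moment operator of $A_{ic}$ is therefore $O(d^{-2})$ times the identity. This gives the first claim.

In $\mathbb E\operatorname{tr}\Delta^4$, each term with four distinct sites is $O(d^{-6})$ for the same reason. The other $O(n^3)$ terms are $O(\tau^8)$. The total is $\tilde O(1/n)$, and Markov's inequality applies. ■

The *size* of a form is $|b|$ or $\|y\|_F$. For sequences of forms indexed by $n$, we use three terms:

- A form is *admissible* if its size is $O(1)$ and, when it is quadratic, $\sum_i\|V_iyV_i^T\|_F=O(\ln n)$.
- A quadratic form is *hollow* if $\sum_i\|V_iyV_i^T\|_F^2=o(1)$.
- A form is *flat* if it is quadratic and $\|y\|=o(1)$.

**Lemma 3.5 (Moment Estimates)** *Fix $\ell\le R$ and $C_0$. There is an event of probability $1-o(1)$ on which, provided $\|\Delta\|_F\le C_0$, the following hold for all $D\le d+2\ell$ and all products $P$ of admissible forms with $\deg P\le\ell$. The forms may depend on $V$.*

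*(a) $\Lambda_D(P)=O(\text{product of the sizes})+o(1)$.*

*(b) Suppose either that $\deg P\le2$, or that all quadratic factors are hollow and at most two factors are not flat. Then $\Lambda_D(P)=(\text{product of the biases})+o(1)$.*

The proof is in Appendix A.4. Contraction preserves admissibility, because a product of two matrices of bounded Frobenius norm has bounded nuclear norm. So the lemma applies to every term of (3). We can now refute all certificates.

**Lemma 3.6 (Every Score Fails)** *For every $\varepsilon>0$ there is an $\ell$ such that, with probability at least $1-\varepsilon-o(1)$, every score satisfies*
$$\sum_{a:\,F(\xi(a))\le0}w(a)\ge n^{-\ell}.$$

*Proof:* By Lemmas 2.1 and 3.4, choose $C_0$ so that, with the stated probability, $\|\Delta\|_F\le C_0$ and the bias of every form is at most $C_0$ times its size in absolute value. Let $Z$ be standard normal. Approximating $\mathbf 1[Z<-C_0]$ by polynomials gives a polynomial $p$ with

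$$\mathbb E[p(Z)^2(Z+C_0)]<0.$$

Put $\ell=4\deg p+6$ and $R=8\ell$. There are $O(n^\ell)$ monomials of degree at most $\ell$, each of magnitude $O(n^{\ell/2})$ on the sphere. By Lemma 3.3, w.h.p. the sum of $|\langle(W-W_R)\Psi\rangle|$ over these monomials is $o(1)$.

Work on the intersection of these events with those of Lemmas 2.1, 3.4 and 3.5. The total weight is then $1+o(1)$, which handles scores that vanish on all assignments.

Suppose that for infinitely many $n$, some $V$ in this event has a score violating the claim. Put the score in normal form and write $Q=z^Tyz+b^Tz$. Let $\mathbb E'$ denote integration against $W$ over the points with $F(\xi(a(z)))>0$. At these points $Q\ge-C/n$, by Lemma 3.2 and the choice of $\delta$. The omitted weight is below $n^{-\ell}$, so $\mathbb E'P=\langle W_RP\rangle+o(1)$ for every product $P$ used below.

Pass to a subsequence along which $m(z^Tyz)\to m_0$. The form $z^Ty^2z$ has bias $O(\|\Delta\|\,\|y^2\|_*)=o(1)$. So (3) and Lemma 3.5 give

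$$\mathbb E'Q\to m_0,\qquad \mathbb E'Q^2\to1+m_0^2,\qquad \mathbb E'Q^3=O(1).\tag{4}$$

We now isolate the part of $Q$ that carries the bias. If $\lambda$ ranges over the eigenvalues of $y$, then

$$\sum_j2^{-j}\sum_{|\lambda|>2^{-j}}|\lambda|\le2\|y\|_F^2\le1.$$

Let $L=\lfloor\frac12\log_2\ln n\rfloor$, and choose $j\in[L,2L]$ whose term is at most $1/L$. Split $y=y_1+y_2$ spectrally, with $y_1$ holding the eigenvalues of magnitude above $2^{-j}$. Then

$$y_1y_2=0,\qquad \|y_1\|_*\le\ln n,\qquad \|y_2\|\to0,\qquad \|y_1\|_*\|y_2\|\to0.$$

Since $V_iy_1V_i^T=-V_iy_2V_i^T$, the norms of these blocks have sum $O(\|y_1\|_*)$ and maximum $O(\|y_2\|)$. Both forms are therefore admissible and hollow. Replacing $y_1,y_2$ by their traceless parts preserves this, and moves them by $o(1)$ in Frobenius norm and $O(\ln n)$ in nuclear norm.

Let $U$ be the resulting flat form from $y_2$. The form from $y_1$ has bias $o(1)$, so $m(U)\to m_0$. Pass to a further subsequence with $2\|y_2\|_F^2\to\sigma^2$. Then $|m_0|\le C_0\sigma$.

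*Case 1: $\sigma=0$.* Then $m_0=0$. For $\bar Q=Q+C/n\ge0$, Cauchy–Schwarz gives $(\mathbb E'\bar Q^2)^2\le\mathbb E'\bar Q\cdot\mathbb E'\bar Q^3\to0$. This contradicts (4).

*Case 2: $\sigma>0$.* Apply (3) to $U^r$ and to $U^r(Q-U)$. Flatness, tracelessness and $y_1y_2=0$ make every contraction negligible, with one exception: two copies of $U$ may contract fully with each other, contributing $\sigma^2+o(1)$. By Lemma 3.5(b), each uncontracted $U$ contributes $m_0+o(1)$, and an uncontracted $Q-U$ contributes $o(1)$. Hence

$$\mathbb E'U^r\to\mathbb E(m_0+\sigma Z)^r,\qquad \mathbb E'[U^r(Q-U)]\to0.$$

It follows that

$$\mathbb E'\Big[p\Big(\frac{U-m_0}{\sigma}\Big)^2Q\Big]\to\mathbb E[p(Z)^2(m_0+\sigma Z)]<0.$$

This contradicts $Q\ge-C/n$. ■

*Proof of Theorem 3.1:* By Lemma 3.6, with probability at least $1-\varepsilon-o(1)$ no score is positive on all assignments. The marginals are then consistent, and $\varepsilon$ is arbitrary. ■

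## 4 CONSISTENCY Fails Below the Threshold

**Theorem 4.1 (Main Result 2)** *If $H(\pi)<k/2$, then uniformly random plausible marginals are consistent with probability $e^{-\Omega(n^2)}$.*

We show that a consistent $\Sigma$ dominates one of a limited number of matrices, and that each such event is unlikely.

**Lemma 4.2 (Domination)**

*(a) For fixed $M\succeq0$, we have $\Pr[\Sigma\succeq M]\le e^{-(N-k)\operatorname{tr}(M)/2}$.*

*(b) For every $r$, a finitely supported random vector $x\in\mathbb R^N$ has support points $x_1,\dots,x_r$ with $\sum_jx_jx_j^T\preceq(\sqrt N+\sqrt r)^2\,\mathbb E\,xx^T$.*

*Proof:* The event in (a) is a translate of $\mathcal E(I-M_{11},\dots,I-M_{nn})$, and is null unless these blocks are positive definite. Apply (2) and $\det(I-M_{ii})\le e^{-\operatorname{tr}M_{ii}}$.

For (b), we use a theorem of Marcus, Spielman and Srivastava [11, Theorem 1.4]: if independent finitely supported vectors satisfy $\sum_j\mathbb E\,v_jv_j^T=I$ and $\mathbb E|v_j|^2\le\beta$, then $\|\sum_jv_jv_j^T\|\le(1+\sqrt\beta)^2$ with positive probability. Apply it with $\beta=N/r$ to $r$ copies of $x$, whitened on the span of the support and divided by $\sqrt r$. ■

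*Proof of Theorem 4.1:* Fix a small $\eta$ and put $r=\lceil\eta N\rceil$. Each row of $\sum_iV_i$ is subgaussian with variance proxy $n/d$. A net argument gives $\|\sum_iV_i\|_F\le\eta^2n$ except with probability $e^{-\Omega(n^2)}$. Assume this bound.

Under a consistent distribution, $\mathbb E|\sum_i\xi_i|^2=\|\sum_iV_i\|_F^2$. Every assignment that is not $\eta$-typical has $|\sum_i\xi_i|\ge c\eta n$. So typical assignments carry probability at least $1-\eta$. Applying Lemma 4.2(b) to the conditional distribution gives typical $a^1,\dots,a^r$ with

$$\Sigma\succeq M:=\frac{1-\eta}{(\sqrt N+\sqrt r)^2}\sum_j\xi(a^j)\xi(a^j)^T.$$

By (1), typical assignments have $|\xi(a)|^2=(1+O(\eta))N$, so $\operatorname{tr}M\ge(1-O(\sqrt\eta))r$. There are at most $e^{rn(H(\pi)+O(\eta))}$ tuples. By Lemma 4.2(a), the probability that one of them works is at most

$$\exp\big(rn(H(\pi)-k/2+O(\sqrt\eta))\big).$$

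This is $e^{-\Omega(n^2)}$ for small $\eta$. ■

We can also let the single marginals vary.

**Corollary 4.3 (Volume of the Marginal Polytope)** *Among all plausible marginals on $n$ variables with $k+1$ values, the consistent ones have relative volume $1-o(1)$ if $k\le2$, and $e^{-\Omega(n^2)}$ if $k\ge3$.*

*Proof:* First drop the condition $\mu_{ij}\ge0$. Since $\det C_i=\prod_s\pi_i(s)$, equation (2) makes the $\pi_i$ independent and Dirichlet, with all parameters equal to $(N-k)/2+1$. Given them, $\Sigma$ is uniform on $\mathcal E$. W.h.p. every $\pi_i$ is within $o(1)$ of uniform, so restoring the condition changes the volume by a factor $1-o(1)$. For $k\le2$, apply Theorem 3.1.

For $k\ge3$, apply Lemma 4.2 with $r=\lceil\eta N\rceil$ and a union bound over all tuples. The conditional probability of consistency is at most $\prod_ig(\pi_i)^r$, where

$$g(\pi_i)=\sum_se^{-\theta(1/\pi_i(s)-1)/2},\qquad \theta=\frac{N-k}{(\sqrt N+\sqrt r)^2}.$$

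As $(k+1)e^{-k/2}<1$, there is a neighborhood of the uniform distribution on which $g\le1-c$ for all small $\eta$. Its complement has probability at most $e^{-c'n}$. Hence $\mathbb E\,g(\pi_i)^r\le(1-c)^r+(k+1)^re^{-c'n}$, which is $e^{-\Omega(n)}$ for small $\eta$. Multiply over $i$. ■

## 5 MAX ENTROPY Is the Excess over the Threshold

**Theorem 5.1 (Main Result 3)** *Suppose $H(\pi)>k/2$. The maximum entropy of a distribution consistent with uniformly random plausible marginals, divided by $n$, converges in probability to $H(\pi)-k/2$.*

*Proof:* By convex duality, the maximum entropy is $\inf_F\ln\sum_ae^{-F(\xi(a))}$, with the infimum over scores. Appendix A.2 shows that w.h.p. atypical assignments have total weight $e^{-\Omega(n)}$, and that

$$\sum_{a\ \eta\text{-typical}}w(a)^2\le e^{-n(H(\pi)-k/2-O(\eta))}.\tag{5}$$

By Lemma 3.6 and Cauchy–Schwarz, every score is then nonpositive on at least $e^{n(H(\pi)-k/2-O(\eta))}$ assignments. This proves the lower bound.

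For the upper bound, let $u(a)=\xi(a)^T\Sigma^{-1}\xi(a)$. The event $u(a)\le v$ is the event $\Sigma\succeq\xi(a)\xi(a)^T/v$. For typical $a$, Lemma 4.2(a) gives

$$\mathbb E\,e^{-u(a)/2}\le\tfrac12\int_0^\infty\exp\Big(-\frac v2-\frac{(N-k)|\xi(a)|^2}{2v}\Big)dv\le e^{-(1-O(\eta))N}.$$

So w.h.p. the sum of $e^{-u(a)/2}$ over typical $a$ is at most $e^{nH(\pi)-N+O(\eta n)}$.

Since $\|\Sigma\|\le C$, Chebyshev's inequality shows that every consistent distribution gives typical assignments probability $1-o(1)$. It also gives $u$ mean $N$. By the Gibbs variational inequality, its entropy conditioned on typicality is at most $N/2+nH(\pi)-N+O(\eta n)$. Removing the conditioning adds $o(n)$, and $\eta$ is arbitrary. ■

## A Supplementary Material

### A.1 An Entropy Inequality

For a distribution $\gamma$ on $[k]^2$, write

$$\mathrm{KL}(\gamma)=\mathrm{KL}(\gamma\,\|\,\pi\otimes\pi),\qquad q=q(\gamma)=\frac1k\Big(\sum_s\frac{\gamma(s,s)}{\pi(s)}-1\Big).$$

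**Lemma A.1 (Overlap Costs Information)** *Suppose $H(\pi)>k/2$. If $\gamma$ has both marginals equal to $\pi$ and $q\ne0$, then $\mathrm{KL}(\gamma)>\frac k2\big(1-\sqrt{1-q^2}\big)$.*

*Proof:* The hypothesis forces $k\le2$. Let $(X,X')\sim\gamma$, so that $\mathrm{KL}(\gamma)=H(\pi)-H(X|X')$.

Suppose $k=1$. As a function of the variance $v=p(1-p)$, binary entropy is

$$h(v)=\ln2-\sum_{j\ge1}\frac{(1-4v)^j}{2j(2j-1)},$$

which is concave. The derivative of $h(v)/\sqrt v$ in $p$ has the sign of $(1-p)\ln(1-p)-p\ln p$. This expression is concave on $[0,1/2]$ and vanishes at both ends, so $h(v)/\sqrt v$ increases with $v$. Since $q$ is the correlation of $X$ and $X'$, the mean conditional variance is $v(1-q^2)$. Hence

$$H(X|X')\le h(v(1-q^2))\le H(\pi)\sqrt{1-q^2},$$

which suffices.

Suppose $k=2$. We first show that $\sum_s1/\pi(s)\le12$. The maximum of this sum over $\{H\ge1\}$ is attained where $H=1$. There the coordinates solve a Lagrange equation $p^{-2}=\lambda\ln p+\lambda'$, which has at most two roots. So the maximizer is $(p,\frac{1-p}2,\frac{1-p}2)$ up to order. Its entropy is below 1 at $p=0.136$ and at $p=0.6$. Between these values, $1/p+4/(1-p)<12$.

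Pinsker's inequality and Cauchy–Schwarz now give

$$\mathrm{KL}(\gamma)\ge2\sum_s\pi(s)\Big(\frac{\gamma(s,s)}{\pi(s)}-\pi(s)\Big)^2\ge\frac{2(2q)^2}{12}=\frac{2q^2}3.$$

This exceeds $1-\sqrt{1-q^2}$ when $0<|q|<\sqrt3/2$.

As $q\ge-1/2$, the remaining case is $\epsilon:=1-q\le0.134$. Here

$$2\epsilon=\sum_{s\ne s'}\gamma(s,s')\,\frac{1/\pi(s)+1/\pi(s')}2\ge2\Pr[X\ne X'].$$

The function $\sqrt\epsilon\ln(2e/\epsilon)$ increases on $(0,0.134]$ and stays below $1.36$. Fano's inequality therefore gives

$$H(X|X')\le\epsilon\ln(2e/\epsilon)\le1.36\sqrt\epsilon\le\sqrt{\epsilon(2-\epsilon)}=\sqrt{1-q^2}.$$

Since $H(\pi)>1$, the claim follows. ■

### A.2 Proof of Lemma 3.3 and Inequality (5)

For independent $z,z'$ on the sphere, the overlap $t=z^Tz'/d$ has density at most $C\sqrt d\,(1-t^2)^{(d-3)/2}$. For fixed $z,z'$, let $L_t(x,x')$ be the density of $(V_iz,V_iz')$ divided by $\rho(x)\rho(x')$.

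A $k\times2$ block $M$ of $\sqrt d$ times a Haar orthogonal matrix has density [12]

$$(1+O(1/d))(2\pi)^{-k}\det(I-M^TM/d)^{(d-k-3)/2},$$

where the prefactor does not depend on $M$. Apply this with columns $x$ and $(x'-tx)/\sqrt{1-t^2}$. For $x,x'$ in a fixed ball and $\theta=1-(k+3)/d$, we obtain

$$L_t(x,x')\le\frac{1+C/d}{(1-t^2)^{k/2}}\exp\Big(\frac{|x'|^2}2-\theta\,\frac{|x'-tx|^2}{2(1-t^2)}\Big).\tag{6}$$

*Small overlaps.* Let

$$\kappa_i(t)=\mathbb E\,f_i(V_iz)f_i(V_iz')=\iint L_t\,d\nu_i\,d\nu_i.$$

For $|t|\le1/2$, expand the determinant. Up to a constant factor $1+O(1/d)$, the ratio $L_t$ equals the corresponding Gaussian ratio, plus $1/d$ times a Lipschitz function of $t$, plus $O(d^{-2})$. By Mehler's formula and the matching of two moments, the Gaussian ratio integrates to $1+O(|t|^3)$. Thus $\kappa_i(t)=\kappa_i(0)+O(|t|^3+d^{-3/2})$.

The function $\kappa_i$ has mean 1 over $t$ and is bounded by $n^{O(1)}$. Therefore

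$$u(t):=\sum_i|\kappa_i(t)-1|\le Cn(|t|^3+d^{-3/2})\qquad(|t|\le1/2).$$

Fix $t_1>0$ such that $u(t)\le dt^2/8+1$ for $|t|\le t_1$. By independence,

$$K(t):=\mathbb E[(W-W_R)(z)(W-W_R)(z')]=\sum_{|S|>R}\prod_{i\in S}(\kappa_i(t)-1).$$

So $|K|\le u^{R+1}e^u$, and the integral of $|K|$ against the law of $t$ over $|t|\le t_1$ is $O(n^{-(R+1)/2})$.

*Large overlaps.* Let $\widetilde W=W\cdot\mathbf 1[a(z)\text{ is }\eta\text{-typical}]$. Overlaps with $1-t^2<e^{-\sqrt n}$ have probability $e^{-\Omega(n^{3/2})}$. They are negligible because $W\le e^{O(n\ln n)}$.

For the other overlaps, split $\mathbb E[\widetilde W(z)\widetilde W(z')]$ according to the joint empirical distribution $\gamma$ of $a(z)$ and $a(z')$. There are polynomially many choices. Each has probability at most $e^{-n\mathrm{KL}(\gamma)+o(n)}$ for two independent samples from $\prod_i\pi_i$. By (1) and (6), its contribution multiplied by the density of $t$ is at most

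$$\exp\Big(n\big[-\mathrm{KL}(\gamma)+\tfrac k2(1-\Gamma)+O(\eta)\big]\Big),\qquad\Gamma=\theta\,\frac{(1-2tq+t^2-C\eta)_+}{1-t^2}.\tag{7}$$

We claim that, for small $\eta$ and large $n$, the bracket is at most $-c$ whenever $|t|\ge t_1$. By compactness, it suffices to consider convergent sequences with $\eta\to0$ and $n\to\infty$. The limiting $\gamma$ has both marginals equal to $\pi$. We have

$$1-2tq+t^2=\tfrac12\big[(1+q)(1-t)^2+(1-q)(1+t)^2\big]\ge(1-t^2)\sqrt{1-q^2}.$$

Hence $\liminf\Gamma\ge\sqrt{1-q^2}$. This also holds when $t\to\pm1$, since then either $|q|=1$ or $\Gamma\to\infty$. If $q\ne0$, Lemma A.1 makes the limiting bracket negative. If $q=0$, then $\liminf\Gamma>1$, which does the same.

*Combining the estimates.* Hoeffding's inequality gives $\mathbb E(W-\widetilde W)(z)\le e^{-cn}$. Put $E=\widetilde W-W_R$, and note that $|W_R|\le n^{O(1)}$.

For $|t|\le n^{-1/4}$, we have $L_t\le1+Cn^{-1/4}$ on the supports of the $\nu_i$. So $\mathbb E[(W-\widetilde W)(z)W(z')]=e^{-\Omega(n)}$, and $\mathbb E[E(z)E(z')]$ differs from $K(t)$ by $e^{-\Omega(n)}$.

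For larger $|t|$, use $|\mathbb E[E(z)E(z')]|\le\mathbb E[\widetilde W(z)\widetilde W(z')]+n^{O(1)}$. The first term is at most $e^{u(t)}$ up to $t_1$, and is controlled by (7) beyond it. These overlaps contribute $n^{-\omega(1)}$. Thus $\mathbb E\langle E\Psi\rangle^2=O(n^{-(R+1)/2})$, which proves Lemma 3.3.

Finally, the left side of (5) is the part of the second moment with $a(z)=a(z')$. Then $\gamma$ is diagonal and $\mathrm{KL}(\gamma)=H(\pi)+O(\eta)$. Bound (7) holds for small overlaps as well, and $\Gamma\ge0$. Markov's inequality gives (5), and also the bound on atypical weight. ■

### A.3 Derivatives of the Truncated Weights

Regard $W_R$ as a function of $x=Vz\in\mathbb R^N$. Let $\alpha$ assign a nonzero multi-index $\alpha_i\in\mathbb N^k$ to each site $i$ of a set $J$, with total order at most $\ell$. Call $i$ a *leaf* if $|\alpha_i|=1$ and a *hub* if $|\alpha_i|\ge3$. For a leaf, let $c_i$ be the differentiated coordinate. Put

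$$\chi(\alpha)=\langle\partial^\alpha W_R\rangle_D,\qquad e_i=(3-|\alpha_i|)_+,\qquad e(\alpha)=\sum_{i\in J}e_i.$$

A *cover* is a partition of the leaves into pairs and undirected cycles of length at least three. Its value is the product of $\Delta_{ic_i,jc_j}$ over its pairs and of $\operatorname{tr}(T_{ic_i}\Sigma_{ij}T_{jc_j}\cdots\Sigma_{li})$ over its cycles $(i,j,\dots,l)$.

**Lemma A.2 (Coefficients)** *W.h.p., for all $\alpha$ and $D\le d+2\ell$, we have $|\chi(\alpha)|\le C\tau^{e(\alpha)/2}$. If every site of $J$ is a leaf or a hub, then also*

$$\chi(\alpha)=\prod_{\text{hubs }i}h_i(\alpha_i)\sum_{\text{covers}}(\text{value})+O(n^{-e(\alpha)/4-1/5}),$$

*where the numbers $h_i(\alpha_i)$ are bounded and nonrandom.*

*Proof:* *Step 1: Centering.* Under $\langle\cdot\rangle_D$, the point $z$ is uniform on a sphere of random squared radius $d-u$. We have $u\le\ln^2n$ except with probability $n^{-\omega(1)}$, and all integrands are $n^{O(1)}$. Fix such a $u$; the estimates below are uniform in it.

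Let $\rho_u$ be the density of $V_iz$. On fixed balls,

$$\rho_u/\rho=1+\frac u{2d}(k-|x|^2)+O(\tau^4).$$

Since $\int|x|^2d\nu_i=k$, we get $\int f_i\rho_u=1+O(\tau^4)$. Put $g_i=\partial^{\alpha_i}f_i$ for $i\in J$. For $i\notin J$, put $g_i=f_i-\int f_i\rho_u$ and $e_i=3$. Then the average of $\partial^\alpha W_R$ over the sphere is

$$\sum_{S\cap J=\emptyset,\ |S|\le R-|J|}\omega_S\,b_S,\qquad b_S=\mathbb E_z\prod_{i\in J\cup S}g_i(V_iz),$$

with nonrandom coefficients $\omega_S=1+O(n\tau^4)$.

*Step 2: One term.* Define $\lambda_i(\psi)=\int g_i\psi\rho_u$. For $i\in J$, integration by parts gives

$$\lambda_i(\psi)=(-1)^{|\alpha_i|}\int\frac{\partial^{\alpha_i}(\psi\rho_u)}{\rho}\,d\nu_i.$$

This is bounded by a constant times the $C^\ell$ norm of $\psi$ on a fixed ball, uniformly in $\delta$. For a fixed polynomial $\psi$, replacing $\rho_u$ and $\rho$ by the Gaussian density costs $O(\tau^2)$. If $\deg\psi<e_i$, the resulting integrand has degree at most two and Gaussian mean zero. Therefore

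$$\lambda_i(\psi)=O(\tau^2)\quad\text{for monomials of degree less than }e_i.\tag{8}$$

Moment matching gives (8) for $i\notin J$ as well. For a leaf, the same calculation gives $\lambda_i(xx^T)=T_{ic_i}+O(\tau^2)$. For a hub, it gives $\lambda_i(1)=h_i(\alpha_i)+O(\tau^2)$, with $h_i$ independent of $u$.

Let $\Sigma'$ be the submatrix of $\Sigma$ on the sites $J\cup S$, and assume its off-diagonal entries are at most $\tau$ in absolute value. The joint density of the vectors $x_i=V_iz$ is a normalizing constant times

$$(\det\Sigma')^{-1/2}\Big(1-\frac{x^T\Sigma'^{-1}x}{d-u}\Big)^{(d-k|J\cup S|-2)/2}.$$

Write it as $e^{\Phi(x)}\prod_i\rho_u(x_i)$ and expand the logarithms. The series $e^\Phi$ is even, and its terms of degree $2j$ have coefficients $O(\tau^j)$. Up to $O(\tau^{j+1})$, they agree with those of

$$\exp\sum_{i<i'}\Big(x_i^T\Sigma_{ii'}x_{i'}-\frac{|x_i|^2|x_{i'}|^2}{2d}\Big).\tag{9}$$

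Restricting to $|x_i|\le\ln n$ costs $n^{-\omega(1)}$. In that region, a Taylor polynomial of large fixed degree approximates $e^\Phi$ in $C^\ell$ to any prescribed inverse power of $n$. So we may evaluate $b_S=(\bigotimes_i\lambda_i)(e^\Phi)$ monomial by monomial.

Let $e'=e(\alpha)+3|S|$. By (8), every monomial contributes $O(\tau^{e'/2})$. It contributes $O(\tau^{(e'+1)/2})$ unless its degree in each $x_i$ is exactly $e_i$.

Suppose $S=\emptyset$ and $J$ has only leaves and hubs. The terms of exact degree are those of (9) with degree two at each leaf and zero at each hub. They are products of cycles and of pair factors

$$\tfrac12(x_i^T\Sigma_{ij}x_j)^2-\frac{|x_i|^2|x_j|^2}{2d}.$$

Replacing each $x_ix_i^T$ by $T_{ic_i}$ gives exactly the values of the covers.

*Step 3: The sum over $S\neq\emptyset$.* Each $b_S$ has mean zero in $V_i$ for every $i\in S$. In the $2p$-th moment of $\sum_{|S|=r}\omega_Sb_S$, only terms in which every site occurs at least twice survive, and there are $O(n^{rp})$ of them. For $r\ge1$, the $L^{2p}$ norm of the sum is therefore

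$$O\big(n^{r/2}\tau^{(e(\alpha)+3r)/2}\big)=\tilde O(n^{-e(\alpha)/4-1/4}).$$

Minkowski's inequality preserves this bound when we average over $u$. Markov's inequality with large fixed $p$, and a union bound over the polynomially many $\alpha$, finish the proof. ■

### A.4 Proof of Lemma 3.5

Work on the events of Lemmas 2.1, 3.4 and A.2. We use the following consequence of repeated Cauchy–Schwarz:

$(\ast)$ *If every summation index occurs in at least two of a family of nonnegative arrays, then the sum of their product is at most the product of their $\ell_2$ norms.*

Since $\nabla_z=V^T\nabla_x$, each form becomes a matrix $VyV^T$ or a vector $Vb$, whose $\ell_2$ norm is at most $C$ times the size of the form. Expand $\Lambda_D(P)$ by giving each slot a site and a coordinate. Group the terms by their coordinates and by which slots share a site.

Each of the boundedly many groups is a multigraph. Quadratic forms are its edges or loops, and linear forms are its half-edges. Its contribution is a sum, over distinct sites for the vertices, of $\chi(\alpha)$ times a product of entries. We treat a loop as an array with one index.

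Let $r_j$ be the number of vertices of degree $j$, so that $e(\alpha)=2r_1+r_2$. An index occurs in only one array just when it is a leaf or an isolated loop. For a leaf, insert an all-ones array of norm $\sqrt n$. For an isolated loop, use admissibility. Then $(\ast)$ bounds the sum of the absolute products of entries by $\tilde O(n^{r_1/2})$. By Lemma A.2, groups with $r_2>0$ contribute $o(1)$, and so do the error terms in the other groups.

Now fix a cover and expand its traces into entries. Suppose one of its $\Sigma$- or $\Delta$-factors joins two leaves that belong to different forms. Sum over the sites of these two leaves first. No other factor depends on both sites, so this is a bilinear form in a submatrix of $\Sigma-I$ or $\Delta$. Distinctness from the other sites is enforced by zeroing entries of the two vectors.

Bound the bilinear form by the operator norm, and apply $(\ast)$ to the remaining indices. Compared with the entrywise bound, this replaces a factor $n\tau$ by $\|\Sigma-I\|$, or a factor $n\tau^2$ by $\|\Delta\|$. The contribution is $\tilde O(n^{-1/5})$.

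Every cycle contains such a factor, since each leaf belongs to just one form. So only covers that pair each leaf with the other end of its own edge survive. Each such edge contributes the bias of its form. Allowing its sites to coincide with those of other vertices costs $O(\sqrt n\,\tau^2)=o(1)$. We conclude that

$$\Lambda_D(P)=\sum_{\mathcal S}\Big(\prod_{\psi\in\mathcal S}m(\psi)\Big)\,\mathrm{Hub}(\mathcal S^c)+o(1).\tag{10}$$

Here $\mathcal S$ ranges over sets of factors. The term $\mathrm{Hub}(\mathcal S^c)$ is the contribution of the groups on the remaining factors in which every vertex is a hub, with $\mathrm{Hub}(\emptyset)=1$.

Every hub occurs in at least two arrays, so $(\ast)$ bounds $\mathrm{Hub}$ by a constant times the product of the sizes. Each bias is at most a constant times the size of its form, because $\|\Delta\|_F\le C_0$. This proves (a).

For (b), it suffices to show that $\mathrm{Hub}=o(1)$ on every nonempty set of factors. If $\deg P\le2$, no hub can be formed. Otherwise, groups containing a loop are $o(1)$ by hollowness and $(\ast)$.

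In a group without loops, a hub lies in at least three distinct forms, and one of them is flat. Fix the site of this hub and apply $(\ast)$ to the other indices. The relevant row of the flat matrix has norm $o(1)$, uniformly in the site. Cauchy–Schwarz over the site, using two other arrays that contain it, bounds the group by $o(1)$. Only the term of (10) in which $\mathcal S$ contains every factor remains. ■
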